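\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thrm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assm}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\be}{\bar\epsilon}

\begin{document}
\title{The Asymptotically Exact Minimax Training Time for Random Caching of Large Libraries in Small Cell Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network is considered in which users and small base stations (SBSs) form independent Poisson point processes. Each SBS caches files drawn at random from a library of size $N$, and the caching distribution is learned from observed requests. Bharath, Nagananda and Poor showed that a training time of order $N^2\epsilon^{-2}\log(N/\delta)$ brings the offloading loss within $\epsilon$ of its minimum with probability $1-\delta$, if the mean number of users in the cell exceeds $\log(2N/\delta)$. Here the shortest training time over all policies, in the worst case over popularity profiles, is determined together with its leading constant. The result is asymptotic. The mean number of users and $\delta$ (outside a countable set) are fixed, while $N\to\infty$ and $\epsilon\to0$ at any relative speed. The cache size and the SBS density may vary subject to one growth condition. In this regime the threshold on the mean number of users is $\log(1/\delta)$. Above it, the training time is given by a scalar Gaussian variational problem. Beyond a critical library size it is independent of $N$ and proportional to $\epsilon^{-3/2}$, with a universal constant between $0.12$ and $0.3$. A shaped water-filling policy approaches this limit. For a given number of users and a library far above the critical size, minimizing the empirical loss is shown to miss the limit by a constant factor. A non-asymptotic upper bound of the optimal order is also given.
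\end{abstract}

\begin{IEEEkeywords}
Caching; small cell networks; popularity profile; training time; minimax constant.
\end{IEEEkeywords}

\section{Introduction}
Small cells bring wireless capacity close to the user, but every file they deliver must first cross a backhaul link. Storing popular files at the small base stations (SBSs) relieves this link. Which files are popular is not known in advance, so the macro base station (BS) has to watch the requests for some time before it can fill the caches well. The length of this training period is the subject of this paper. We first review what is known about it.

\subsection{Literature review}
For a known popularity profile, the optimal randomized placement in a random network was obtained by a Lagrangian argument in \cite{BG}. The training time was introduced in \cite{BNP}, where the BS minimizes the offloading loss computed from the empirical request frequencies. We call this the \emph{plug-in} policy. The main theorem of that paper \cite[Theorem~2]{BNP} guarantees an excess loss of at most $\epsilon$, with probability $1-\delta$, after a time of order $N^2\epsilon^{-2}\log(N/\delta)$. It requires the mean number of users in the cell to exceed $\log(2N/\delta)$. In \cite{BNGP}, the analysis was extended to time-varying profiles, again with a waiting time of order $N^2$. In \cite{Ye}, robust and stochastic optimization methods were developed for multi-tier networks with uncertain popularity.

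Caching has also been studied as an online learning problem. For linear hit rates and caches of size $M$, regret of order $\sqrt{Mn}$ over $n$ requests is achievable and unimprovable in the worst case \cite{Paschos,BBS}; see \cite{SiSalem} for extensions. This corresponds to a sample size of order $M/\epsilon^2$, with no dependence on $N$. In statistical learning, exp-concave losses in dimension $N$ admit sample sizes of order $N/\epsilon$ up to logarithms \cite{KL,Mehta}. The offloading loss has both features, bounded storage and curvature, and neither line of work determines its training time.

\subsection{Main contributions of this paper}
We keep the model of \cite{BNP} and ask for the shortest training time $\tau^*$ with which \emph{some} policy succeeds for \emph{every} profile. The network enters through an effective storage $\kappa$, a normalized accuracy $\be$ proportional to $\epsilon$, and the mean number $\Lambda$ of users in the cell, all defined in Section~\ref{sec:model}. Our findings are as follows.
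\begin{enumerate}[(i)]
\item Whenever $\Lambda>\log(1/\delta)$, the plug-in policy succeeds in finite time. For fixed $\Lambda$ and $\delta$, the time is of order at most $\be^{-1}(1+\min\{N,\kappa/\sqrt{\be}\})$ (Theorem~\ref{th:plug}).
\item Let $\Lambda$ and $\delta$ be fixed, with $\delta$ outside a countable set, and let $\min\{N,\kappa/\sqrt{\be}\}/(1+\kappa)\to\infty$. If $\Lambda>\log(1/\delta)$, we determine $\tau^*$ up to a factor $1+o(1)$. If $\Lambda<\log(1/\delta)$, no policy succeeds (Theorem~\ref{th:main}, the main result).
\item In the same regime, the number of requests needed is asymptotic to $N/(2\be)$ when $N\ll\kappa/\sqrt{\be}$. It is asymptotic to $c_*\kappa\be^{-3/2}$ once $N$ exceeds a universal multiple of $\kappa/\sqrt{\be}$. Here $c_*$ is universal and $0.12<c_*\le0.3$.
\item A shaped water-filling policy approaches these limits. For a given number of users and $N\gg\kappa/\sqrt{\be}$, the plug-in policy needs a strictly larger constant than $c_*$ (Theorem~\ref{th:gap}).
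\end{enumerate}

Several ideas are borrowed. Expressing a sharp minimax constant through a scalar Bayes problem goes back to Pinsker \cite{Pinsker} and to Donoho and Johnstone \cite{DJ}, whose treatment of $\ell_1$ balls is the closest in method. Here the constraint falls on the decision instead of the parameter, and the popularity level at which the difficulty arises is unknown. The proof of Theorem~\ref{th:plug} is an offset argument in the sense of \cite{LRS}. The square-root transformation of Poisson counts is classical \cite{Anscombe}, and the handling of unnormalized priors follows \cite{WY}. That plug-in optimization can be improved when there are many noisy parameters was shown for linear programs in \cite{GR}. To our knowledge, the exact training time has not been obtained before.

Section~\ref{sec:model} describes the model. The plug-in policy is analyzed in Section~\ref{sec:plug}, and the minimax training time is derived in Section~\ref{sec:main}. Section~\ref{sec:num} gives a numerical illustration and Section~\ref{sec:conc} concludes. All proofs are in the appendices.

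\section{System Model and Problem Statement}\label{sec:model}
Users and SBSs form independent Poisson point processes in the plane, with densities $\lambda_u$ and $\lambda_s$. The library holds $N$ files of $B$ bits each, with unknown popularity profile $\cP=(p_1,\dots,p_N)$. Each SBS fills its cache by $M$ independent draws from a distribution $\Pi=(\pi_1,\dots,\pi_N)$. A user can reach the SBSs within distance $\gamma$. If none of them holds the requested file, the BS sends it at rate $R_0$. With $\mu\triangleq\lambda_s\pi\gamma^2>0$, the offloading loss is \cite[Theorem~1]{BNP}
\begin{equation}
\cT(\Pi,\cP)=\frac{B}{R_0}\sum_{i=1}^N p_i\,g(\pi_i),\qquad g(x)\triangleq\exp\{-\mu[1-(1-x)^M]\}.
\end{equation}

The BS covers a disc of radius $R$. The number $U$ of users in it is Poisson with mean $\Lambda\triangleq\lambda_u\pi R^2$. Each user issues requests as a Poisson process of rate $\lambda_r$, and each request is drawn independently from $\cP$. The BS observes these users and their requests during $[0,\tau]$. Given $U$, the request counts $X_1,\dots,X_N$ of the files are sufficient statistics. They are independent Poisson variables with means
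\[
\nu_i\triangleq np_i,\qquad n\triangleq U\lambda_r\tau .
\]

\subsection{The main problem addressed in this paper}
A \emph{policy} maps the observations to a caching distribution $\hat\Pi$. It may be randomized, and it may depend on every parameter except $\cP$.

\begin{defn}
A policy is $(\epsilon,\delta)$-accurate if $\Pr\{\cT(\hat\Pi,\cP)>\min_\Pi\cT(\Pi,\cP)+\epsilon\}\le\delta$ for every $\cP$. The minimax training time $\tau^*$ is the infimum of the times $\tau$ for which an $(\epsilon,\delta)$-accurate policy exists, with $\inf\emptyset=\infty$.
\end{defn}

As in \cite{BNGP}, the learned distribution is charged its loss under the true profile. The statement in \cite{BNP} evaluates it under the estimated profile, but the proof given there applies equally to the true one.

It is convenient to rescale the problem. Define
\begin{equation}
\kappa\triangleq\mu M+M-1,\qquad b\triangleq\frac{\mu M}{\kappa},\qquad \be\triangleq\frac{R_0\epsilon}{Bb},\qquad F(z)\triangleq\frac{1-g(z/\kappa)}{b}\quad(0\le z\le\kappa).
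\end{equation}
For $z>\kappa$, set $F(z)=F(\kappa)$ if $M\ge2$, and $F(z)=1-e^{-z}$ if $M=1$. An \emph{allocation} is a vector $z=\kappa\Pi$, so that $z\ge0$ and $\sum_iz_i=\kappa$. Its \emph{regret} is
\begin{equation}
D\triangleq\max_{z'}\sum_i\nu_iF(z_i')-\sum_i\nu_iF(z_i),
\end{equation}
where $z'$ ranges over allocations. For $n>0$, the excess offloading loss is at most $\epsilon$ exactly when $D\le n\be$. We write $x_+=\max\{x,0\}$ and $x_-=(-x)_+$.

\begin{lem}\label{lem:F}
The function $F$ is continuously differentiable, concave and nondecreasing, with $F(0)=0$, $F'(0)=1$ and $F\le2$. Wherever $F'>0$, we have $F'^2\le-F''\le1$. Consequently, for $z,z_0\ge0$,
\begin{equation}\label{eq:Fbounds}
F'(z)\ge1-z,\qquad F(z)\ge z-\tfrac12z^2,\qquad F'(z_0)(z-z_0)\ge e^{F(z)-F(z_0)}-1 .
\end{equation}
Let $\zeta(x)$ be the maximizer of $xF(z)-z$ over $z\ge0$. Then $\zeta$ is continuous and vanishes on $[0,1]$. For $x>1$, we have $F'(\zeta(x))=1/x$, $0<\zeta'(x)\le1$ and $1-1/x\le\zeta(x)\le x-1$.
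\end{lem}
\begin{proof}See Appendix~\ref{app:plug}.\end{proof}

In particular, the placement problem is convex. The plug-in allocation $\hat z$ maximizes $\sum_iX_iF(z_i)$, and its \emph{water level} is $\hat w\triangleq\max_iX_iF'(\hat z_i)$. If $\hat w>0$, the optimality conditions give $\hat z_i=\zeta(X_i/\hat w)$.

\section{Training Time of the Plug-in Policy}\label{sec:plug}
We begin with a bound that involves no asymptotics.

\begin{thrm}\label{th:plug}
Let $\epsilon>0$ and $\Lambda>\log(1/\delta)$. Let $u\ge1$ be any integer such that $\delta_u\triangleq\delta-\Pr\{U<u\}>0$; for instance, $u=1$. The plug-in policy is $(\epsilon,\delta)$-accurate provided
\begin{equation}\label{eq:th1}
\tau\ge\frac{64}{\lambda_r u\,\be}\left(\min\Big\{N,\frac{8\kappa}{\sqrt{\be}}\Big\}+\log\frac1{\delta_u}\right).
\end{equation}
\end{thrm}
\begin{proof}See Appendix~\ref{app:plug}.\end{proof}

In contrast to \cite[Theorem~2]{BNP}, both the training time and the required user density stay bounded as $N$ grows. It remains to find how far \eqref{eq:th1} is from the best that any policy can do.

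\section{The Minimax Training Time}\label{sec:main}
The hardest profiles turn out to contain many files whose mean counts lie within a few standard deviations of the water level. Each such file poses a scalar decision problem, which we describe first.

\subsection{A scalar Gaussian problem}
Let $Y=\Theta+Z$, where $\Theta$ has law $G$ and $Z$ is an independent standard normal variable. An action $a\ge0$ incurs the loss
\[
\ell(a,\theta)\triangleq\tfrac12\theta_+^2-a\theta+\tfrac12a^2=\tfrac12(a-\theta_+)^2+a\theta_- .
\]
With $m_G(y)\triangleq\E[\Theta\mid Y=y]$, the Bayes action is $m_G(Y)_+$ and the Bayes risk is $\beta(G)=\frac12\E\Theta_+^2-\frac12\E\,m_G(Y)_+^2$. For $t\ge0$, put
\begin{equation}\label{eq:J}
\sigma(G,t)\triangleq\E(\Theta-t)_+,\qquad
J(G,t)\triangleq\beta(G)-\tfrac12\E\min\{\Theta_+,t\}^2 .
\end{equation}
For $s>0$, define
\begin{equation}
r(s)\triangleq\sup\{J(G,t):\ G\text{ compactly supported},\ t\ge0,\ \sigma(G,t)\le s\},\qquad
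c_*\triangleq\sup_{s>0}\frac{r(s)^{3/2}}{s}.
\end{equation}
Thus $r(s)$ is the worst regret per file when the rescaled storage per file is $s$. Neither $r$ nor $c_*$ depends on the network.

There is a dual description in terms of decision rules. For a Lipschitz function $a:\mathbb R\to[0,\infty)$ and $t\ge0$, let
\[
\cL_a(\theta)\triangleq\E\,\ell(a(\theta+Z),\theta),\qquad
H_t(\theta)\triangleq\int_0^{\theta_+}\min\{x,t\}\,dx,\qquad
\Gamma(a,t)\triangleq\sup_{\theta}[\cL_a(\theta)-H_t(\theta)].
\]
Let $\cA$ be the set of such functions $a$ that equal $y_+$ outside some bounded interval.

\begin{lem}\label{lem:r}
For every $s>0$,
\begin{equation}\label{eq:dual}
r(s)=\inf_{a\in\cA,\ t\ge0}\,[\,ts+\Gamma(a,t)\,].
\end{equation}
The function $r$ is concave and nondecreasing, and
\[
\frac{1}{2(1+\pi^2/s^2)}\le r(s)\le\Gamma(y_+,0)=\frac12 .
\]
Moreover, $r(s)=o(s^{2/3})$ as $s\to0$, the supremum defining $c_*$ is attained at some $s_*$, and $\sqrt{\pi/216}\le c_*\le0.3$.
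\end{lem}
\begin{proof}See Appendix~\ref{app:r}.\end{proof}

\subsection{The exact training time}
We consider sequences of networks in which $\Lambda$ and $\delta$ are fixed and all other parameters may vary.

\begin{assm}\label{as:1}
Along the sequence, $\min\{N,\kappa/\sqrt{\be}\}/(1+\kappa)\to\infty$.
\end{assm}

For fixed $M$, $\mu$ and $B/R_0$, this says only that $N\to\infty$ and $\epsilon\to0$. For $M\ge2$, it says that $N/\kappa\to\infty$ and $\be\to0$.

\begin{thrm}\label{th:main}
Fix $\Lambda>0$ and $\delta\in(0,1)$ such that $\delta\ne\Pr\{U\le u\}$ for every integer $u$. Let $u_\delta\triangleq\min\{u:\Pr\{U\le u\}>\delta\}$, and let Assumption~\ref{as:1} hold. If $\Lambda>\log(1/\delta)$, then $u_\delta\ge1$ and
\begin{equation}\label{eq:main}
\tau^*=(1+o(1))\,\frac{n^*}{\lambda_ru_\delta},\qquad
n^*\triangleq\sup_{s>0}\ \min\left\{\frac{N\,r(s)}{\be},\ \frac{\kappa\,r(s)^{3/2}}{s\,\be^{3/2}}\right\}.
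\end{equation}
If $\Lambda<\log(1/\delta)$, then $\tau^*=\infty$ for all but finitely many terms of the sequence.
\end{thrm}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The following observations are immediate from \eqref{eq:main} and Lemma~\ref{lem:r}.
\begin{enumerate}[(i)]
\item If $N\ge(\sqrt{r(s_*)}/s_*)\,\kappa/\sqrt{\be}$, then further files have no effect on $n^*$, and
\[
n^*=\frac{c_*\kappa}{\be^{3/2}}=c_*\,\frac{(\mu M)^{3/2}}{\sqrt{\mu M+M-1}}\left(\frac{B}{R_0\epsilon}\right)^{3/2}.
\]
\item If $N\sqrt{\be}/\kappa\to0$, then $n^*=(1+o(1))N/(2\be)$.
\item In all cases, $n^*$ is within universal constant factors of $\be^{-1}\min\{N,\kappa/\sqrt{\be}\}$. Hence Theorem~\ref{th:plug} has the optimal order in this regime.
\item The user density and the confidence level affect the leading term only through the Poisson quantile $u_\delta$.
\end{enumerate}

\subsection{A policy that approaches the limit}
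In this subsection $U$ is given, so that $n$ is known. Put
\begin{equation}\label{eq:rho}
k_n\triangleq(\kappa^2n)^{1/3},\qquad d\triangleq\min\{N,k_n\},\qquad
\rho(n)\triangleq\sup_{s>0}\,r(s)\min\{N,k_ns^{-2/3}\}.
\end{equation}
By Lemma~\ref{lem:r}, $r(1)d\le\rho(n)\le d$.

Fix $\eta\in(0,1)$. There is a finite list of pairs $(a,t)\in\cA\times[0,\infty)$, depending only on $\eta$, such that for each $s\ge\eta^9/8$ some listed pair satisfies
\begin{equation}\label{eq:list}
ts+\Gamma(a,t)\le r(s)+\eta^7 .
\end{equation}
Indeed, $(y_+,0)$ serves for all large $s$. The remaining compact range is covered using \eqref{eq:dual} and the continuity of $r$. Choose $A\ge1$ so that every listed $a$ equals $y_+$ for $|y|\ge A$ and satisfies
\begin{equation}\label{eq:sandwich}
(y-A)_+\le a(y)\le(y+A)_+\qquad\text{for all }y.
\end{equation}
Let $w_1\triangleq\eta^6(d/\kappa)^2$ and $K(w)\triangleq\min\{N,n/w\}$. The \emph{shaped water-filling policy} proceeds as follows.
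\begin{enumerate}[(i)]
\item Compute $\hat z$, $\hat w$ and $\hat v\triangleq2\sqrt{\hat w}$. If $\hat w<w_1/4$ or $\hat v\le A$, output $\hat z$ and stop.
\item Put $\hat s\triangleq\kappa\sqrt{\hat w}/K(\hat w)$, and select a listed pair satisfying \eqref{eq:list} at $s=\hat s$.
\item Output the allocation
\begin{equation}\label{eq:policy}
z_i(v)\triangleq\zeta\left(\Big[1+\frac{a(2\sqrt{X_i}-v)}{v}\Big]^2\right),
\end{equation}
where $v\in[\hat v-A,\hat v+A]$ solves $\sum_iz_i(v)=\kappa$.
\end{enumerate}
Appendix~\ref{app:ach} verifies that steps (ii) and (iii) can be carried out. The choice $a(y)=y_+$ gives back the plug-in policy. In general, the two policies differ in how they treat counts near the water level.

\begin{prop}\label{pr:ach}
If $d/(1+\kappa)\to\infty$, then the shaped water-filling policy satisfies
\[
\limsup\ \sup_{\cP}\Pr\{D>\rho(n)+8\eta d\}\le41\eta .
\]
\end{prop}
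\begin{proof}See Appendix~\ref{app:ach}.\end{proof}

\begin{prop}\label{pr:conv}
If $d/(1+\kappa)\to\infty$, then for every $\eta>0$ and every sequence of policies,
\[
\sup_{\cP}\Pr\{D>\rho(n)-\eta d\}\to1 .
\]
\end{prop}
\begin{proof}See Appendix~\ref{app:conv}.\end{proof}

The next theorem shows that the shaping cannot be omitted.

\begin{thrm}\label{th:gap}
There is a universal constant $c_1>c_*$ with the following property. Let Assumption~\ref{as:1} hold, and let $N\sqrt{\be}/\kappa\to\infty$. Condition on the number of users, and suppose that $n=c\kappa\be^{-3/2}$ for a fixed $c\in(c_*,c_1)$. Then there are profiles on which the excess loss of the plug-in policy exceeds $\epsilon$ with probability tending to one. For all small $\eta$, the same event has limiting probability at most $41\eta$ under shaped water-filling, uniformly over profiles.
\end{thrm}
\begin{proof}See Appendix~\ref{app:gap}.\end{proof}

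\section{Numerical Results}\label{sec:num}
We evaluate the formulas at the parameters used in \cite{BNP}: $\mu=\pi/10$, $\Lambda=4000\pi$, $\lambda_r=1/360$ requests per second and $\delta=0.02$. In addition, take $M=100$, $N=10^6$ and $\epsilon=0.01B/R_0$. Then $\kappa\approx130.4$ and $\be\approx0.0415$.

The bound of \cite[Theorem~2]{BNP} calls for about $3.7\times10^{17}$ requests, or $10^{16}$ seconds. Theorem~\ref{th:plug} with $u=12000$ guarantees the same accuracy after about $7.9\times10^6$ requests, or $2.4\times10^5$ seconds. The leading term in Theorem~\ref{th:main} is at most $0.3\,\kappa\be^{-3/2}\approx4.6\times10^3$ requests, or about $140$ seconds. This last figure is the value of an asymptotic formula and is not a guarantee at these parameters.

\section{Concluding Remarks}\label{sec:conc}
Under the hypotheses of Theorem~\ref{th:main}, the minimax training time for random caching was determined to first order, along with the exact threshold on the user density. The training time saturates at a critical library size, and far beyond that size the plug-in policy has the right order but the wrong constant. We have no closed form for $c_*$ or for the rules that nearly attain \eqref{eq:dual}, and the gap $c_1-c_*$ was not quantified. Libraries of size comparable to $\kappa$ and confidence levels that vary along the sequence are covered only by Theorem~\ref{th:plug}. The corresponding constants in the presence of source-domain samples, as in \cite{BNP}, remain to be found.

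\appendices

\section{Proofs of Lemma~\ref{lem:F} and Theorem~\ref{th:plug}}\label{app:plug}
\emph{Proof of Lemma~\ref{lem:F}.} For $M=1$, $F(z)=1-e^{-z}$, and the stated properties of $F$, $F'$ and $F''$ are clear. For $M\ge2$ and $q=1-z/\kappa\in(0,1]$,
\[
F'=g\,q^{M-1},\qquad -F''=\frac{g}{\kappa}\big[\mu Mq^{2M-2}+(M-1)q^{M-2}\big],
\]
where $g=g(z/\kappa)\le1$. Hence $F'^2\le gq^{2M-2}\le-F''\le1$ and $F'(\kappa)=0$. Also $F\le(1-e^{-\mu})(1+1/\mu)\le2$.

The first two inequalities in \eqref{eq:Fbounds} follow by integrating $-F''\le1$. The third is the tangent inequality for $e^F$, which is concave because $F''+F'^2\le0$. Finally, differentiating $F'(\zeta(x))=1/x$ gives $\zeta'=F'^2/(-F'')\in(0,1]$, and $F'(z)\ge1-z$ gives $\zeta(x)\ge1-1/x$. $\blacksquare$

\emph{Proof of Theorem~\ref{th:plug}.} Condition on $U\ge1$. Let $z^*$ be an optimal allocation, and put $\Delta_i=F(\hat z_i)-F(z_i^*)$. Then $|\Delta_i|\le2$ and $\sum_i|\Delta_i|\le2\kappa$. Optimality of $z^*$ gives $\sum_i\nu_iF'(z_i^*)(\hat z_i-z_i^*)\le0$, so $\sum_i\nu_i(e^{\Delta_i}-1)\le0$ by \eqref{eq:Fbounds}. Since $e^x-1-x\ge x^2/4$ for $x\ge-2$,
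\[
D=-\sum_i\nu_i\Delta_i\ge\tfrac14\sum_i\nu_i\Delta_i^2 .
\]
Optimality of $\hat z$ gives $\sum_iX_i\Delta_i\ge0$. Thus $D\le\sum_iW_i|\Delta_i|$, where $W_i\triangleq|X_i-\nu_i|$. Writing $D=2D-D$, we obtain $D\le\sum_i(2W_i|\Delta_i|-\nu_i\Delta_i^2/4)$.

Put $V_i\triangleq\min\{W_i^2/\nu_i,W_i\}$, with $V_i=0$ if $\nu_i=0$. The $i$th term of the last sum is at most $4V_i$. It is also at most $2h|\Delta_i|$ when $W_i\le h$. Hence, for every $h\ge0$,
\begin{equation}\label{eq:offset}
D\le4\kappa h+4\sum_iV_i\mathbf 1\{W_i>h\}.
\end{equation}

Bernstein's inequality for Poisson variables \cite{BLM} states that $\Pr\{W_i\ge x\}\le2\exp\{-x^2/(2\nu_i+2x/3)\}$. It gives $\Pr\{V_i>y\}\le2e^{-3y/8}$. Therefore $\E e^{V_i/4}\le5$ and $\log\E e^{V_i/8}\le1$.

We also have $\E[W_i^2e^{V_i/8}]\le5\nu_i$. For $\nu_i\ge1$, this follows from the Cauchy--Schwarz inequality and $\E W_i^4=3\nu_i^2+\nu_i\le4\nu_i^2$. For $\nu_i<1$, we have $W_i\le X_i$ unless $X_i=0$, so the expectation is at most $\nu_i^2+\E[X_i^2e^{X_i/8}]\le4\nu_i$. Consequently, for $h>0$,
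\[
\log\E\exp\big\{\tfrac18V_i\mathbf 1\{W_i>h\}\big\}\le\E\big[e^{V_i/8}\mathbf 1\{W_i>h\}\big]\le5\nu_i/h^2 .
\]
Apply Markov's inequality to the exponential of the sum in \eqref{eq:offset}. Use $h=0$ if $N\le k_n$, and $h=4(n/\kappa)^{1/3}$ otherwise; in the second case $4\kappa h+160n/h^2=26k_n$. With probability at least $1-\delta_u$,
\[
D\le32\big(\min\{N,k_n\}+\log(1/\delta_u)\big).
\]
If $U\ge u$ and \eqref{eq:th1} holds, each of the two terms on the right is at most $n\be/2$. The total failure probability is at most $\Pr\{U<u\}+\delta_u=\delta$. $\blacksquare$

\section{Proof of Lemma~\ref{lem:r}}\label{app:r}
Let $\phi$ and $Q$ denote the standard normal density and tail function.

\emph{Step 1: Weak duality.} For $t,t'\ge0$,
\[
H_t(\theta)\le\tfrac12\min\{\theta_+,t'\}^2+t(\theta-t')_+,
\]
with equality when $t=t'$. Also $\beta(G)\le\E\cL_a(\Theta)\le\Gamma(a,t)+\E H_t(\Theta)$. Hence
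\begin{equation}\label{eq:weak}
J(G,t')\le t\,\sigma(G,t')+\Gamma(a,t)
\end{equation}
for every $G$ with finite variance and every Lipschitz $a\ge0$. This proves ``$\le$'' in \eqref{eq:dual}.

For $a(y)=(y-u)_+$, direct differentiation gives
\begin{equation}\label{eq:soft}
\frac{d}{d\theta}[\cL_a(\theta)-H_t(\theta)]=(\theta-t)_+-\theta+\theta\,Q(\theta-u).
\end{equation}
At $u=t=0$ this is nonnegative, and $\cL_{y_+}(\theta)\to1/2$ as $\theta\to\infty$. So $\Gamma(y_+,0)=1/2$ and $r\le1/2$.

\emph{Step 2: Bayes risks.} For a measure $G$ on $\mathbb R$ of mass at most one, set
\[
q_G(y,a)=\int\ell(a,\theta)\phi(y-\theta)\,dG(\theta),\qquad \beta(G)=\int\min_{a\ge0}q_G(y,a)\,dy .
\]
This extends the earlier definition of $\beta$, and $\beta$ is monotone in $G$ because $\ell\ge0$. We claim that
\begin{equation}\label{eq:bayes}
\inf_{a\in\cA}\int\cL_a\,dG=\beta(G),\qquad \beta(G)\le\liminf_{T\to\infty}\beta(G|_{[-T,T]}).
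\end{equation}
Assume $G\neq0$. The minimizing action is $m_G(y)_+$, and $m_G$ is smooth. Take a Lipschitz cutoff $\chi_T$ with values in $[0,1]$ and compact support, equal to one on $[-T,T]$. Then $a_T=\chi_T(m_G)_++(1-\chi_T)y_+$ belongs to $\cA$. By convexity, $q_G(y,a_T(y))\le q_G(y,y_+)$, whose integral is at most $1/2$. Dominated convergence gives the first claim. The second follows from Fatou's lemma, because the coefficients of the quadratic $q_{G|_{[-T,T]}}(y,\cdot)$ converge to those of $q_G(y,\cdot)$.

\emph{Step 3: Strong duality.} For $a\in\cA$, dominated convergence shows that $\cL_a$ extends continuously to $[-\infty,\infty]$, with values $0$ and $1/2$ at the two ends. Consider the payoff
\[
ts+\int(\cL_a-\tilde H)\,dG .
\]
The maximizer chooses a probability measure $G$ on $[-\infty,\infty]$. The minimizer chooses $a\in\cA$, $t\ge0$ and a continuous $\tilde H:[-\infty,\infty]\to\mathbb R$ with $\tilde H\le H_t$ on $\mathbb R$. The minimizer's set is convex, since $H_t$ is concave in $t$.

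We use Fan's minimax theorem \cite{Fan}. It gives $\max\inf=\inf\max$ for a real payoff that is continuous and concave in a variable ranging over a compact convex Hausdorff set, and convex in a variable ranging over a convex set. These conditions hold here with the weak topology on $G$. The value $\inf\max$ is at least the right side of \eqref{eq:dual}. It therefore suffices to show that, for each $G$, the infimum of the payoff is at most $r(s)$.

If $G$ charges $+\infty$, take $t=1$ and $\tilde H=\min\{H_1,T\}$ with $T\to\infty$; the infimum is $-\infty$. Otherwise, restrict $G$ to $\mathbb R$ and take $\tilde H=\min\{H_t,T\}$. By \eqref{eq:bayes} and monotone convergence, the infimum is at most
\[
\beta(G)+\inf_{t\ge0}\Big[ts-\int H_t\,dG\Big].
\]
Let $G_T$ be $G|_{[-T,T]}$ completed to a probability measure by an atom at $0$. Then $\int H_t\,dG_T\le\int H_t\,dG$ and $\beta(G)\le\liminf_T\beta(G_T)$. Let $t_T$ be the least $t\ge0$ with $\sigma(G_T,t)\le s$, so that $t_Ts=t_T\,\sigma(G_T,t_T)$. The equality case in Step 1 gives
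\[
\beta(G_T)+t_Ts-\int H_{t_T}\,dG_T=J(G_T,t_T)\le r(s).
\]
Letting $T\to\infty$ proves \eqref{eq:dual}. Concavity and monotonicity of $r$ follow.

\emph{Step 4: Lower bounds.} Let $G$ have density $s^{-1}\sin^2(\pi\theta/(2s))$ on $[0,2s]$, and let $t=0$. Then $\sigma=s$, and $J$ is half the minimum mean squared error. The van Trees inequality \cite{GL} bounds this error below by $1/(1+I)$, where $I=\pi^2/s^2$ is the Fisher information of $G$. This gives the stated lower bound on $r$.

For $G=\mathcal N(0,2)$ and $t=0$, we have $J=1/6$ and $\sigma=1/\sqrt\pi$. By \eqref{eq:weak} and \eqref{eq:dual}, $r(1/\sqrt\pi)\ge1/6$. Hence $c_*\ge\sqrt{\pi/216}$.

\emph{Step 5: Upper bounds.} If $t\ge\max_{\theta>0}\theta\,Q(\theta-u)$, then \eqref{eq:soft} is nonnegative for $\theta<0$ and nonpositive for $\theta>0$. Thus \eqref{eq:weak} gives
\[
r(s)\le ts+\tfrac12\E(Z-u)_+^2=ts+\tfrac12[(1+u^2)Q(u)-u\phi(u)].
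\]
For $s\le10^{-3}$, take $t=u=\sqrt{2\log(1/s)}$. This is allowed because $\theta Q(\theta-u)\le\max\{u,u/2+\phi(0)\}=u$. Since $\E(Z-u)_+^2\le\frac12e^{-u^2/2}$, we get $r(s)\le s(u+\frac14)$. This bound is $o(s^{2/3})$, and it is at most $0.4s^{2/3}<(0.3s)^{2/3}$ on this range.

For larger $s$, the function $\theta Q(\theta-u)$ is log-concave, and normal tables give the following values.
\begin{center}
\begin{tabular}{cccc}
$u$ & $\max_\theta\theta Q(\theta-u)$ & bound on $r(s)$ & used for $s$ in\\ \hline
$2$ & $1.0509\ldots$ & $1.052s+0.003$ & $[0.001,\,0.064]$\\
$1$ & $0.5065\ldots$ & $0.507s+0.038$ & $[0.064,\,0.3]$\\
$1/2$ & $0.3102\ldots$ & $0.311s+0.105$ & $[0.3,\,1.2]$
\end{tabular}
\end{center}
Each line lies below the concave function $(0.3s)^{2/3}$ at both ends of its interval, and hence throughout it. For $s\ge1.2$, we have $r(s)\le1/2\le(0.3s)^{2/3}$. So $c_*\le0.3$. The ratio $r(s)^{3/2}/s$ is continuous and tends to zero at $0$ and at $\infty$, so its supremum is attained. $\blacksquare$

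\section{Proof of Proposition~\ref{pr:ach}}\label{app:ach}
All estimates below are uniform in $\cP$, and $C$ denotes constants depending only on $\eta$. Put $w_*=(d/\kappa)^2$, so that $w_1=\eta^6w_*\to\infty$. Considering the cases $d=N$ and $d=k_n$ separately gives
\begin{equation}\label{eq:K}
\min\{n,Nw_*\}\le dw_*,\qquad K(cw_*)\le d/c\quad(0<c\le1).
\end{equation}

\emph{Step 1: The policy is well defined.} Suppose step (ii) is reached. Then $\hat w\ge w_1/4$, so $K(\hat w)\le4d/\eta^6$ and $\hat s\ge\eta^9/8$. The plug-in allocation is \eqref{eq:policy} with $a(y)=y_+$ and $v=\hat v$. By \eqref{eq:sandwich} and the monotonicity of $\zeta$,
\[
z_i(\hat v+A)\le\hat z_i\le z_i(\hat v-A).
\]
The required $v$ therefore exists by continuity. Far enough along the sequence, $\hat w\ge w_1/4$ implies $\hat v-A\ge v_1\triangleq\sqrt{w_1}/2$.

\emph{Step 2: A low water level.} We bound the probability that $\hat w<w_1/4$ and $D>8\eta d$. Let $I=\{i:\nu_i>w_1\}$.

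Suppose $|I|>4\kappa$. Since $X_i(1-\hat z_i)\le\hat w$, the event $\hat w<w_1/4$ forces $\hat z_i>1/2$ whenever $X_i\ge w_1/2$. At most $2\kappa$ files can have this property, so more than half of the files in $I$ have $X_i<\nu_i/2$. By the Chebyshev and Markov inequalities, this has probability at most $8/w_1\to0$.

Suppose $|I|\le4\kappa$, and apply \eqref{eq:offset} with $h=\eta\sqrt{w_*}\to\infty$. Each file in $I$ has $\E V_i\le1$. For the other files, use $\E W_i^6=15\nu_i^3+25\nu_i^2+\nu_i$ and
\[
V_i\mathbf 1\{W_i>h\}\le W_i^6\min\{1/(\nu_ih^4),\,1/h^5\}.
\]
This gives $\E[V_i\mathbf 1\{W_i>h\}]\le41\nu_iw_1/h^4$. By \eqref{eq:K}, $\sum_{i\notin I}\nu_i\le dw_*$. The sum in \eqref{eq:offset} thus has mean at most $4\kappa+41\eta^2d$. It exceeds $\eta d$ with probability at most $41\eta+o(1)$, and otherwise $D\le8\eta d$.

It remains to treat $\hat w\ge w_1/4$. The list is finite, so we may fix one pair $(a,t)$. Since $v$ depends on the data, we need estimates that hold for all $v\ge v_1$ at once.

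\emph{Step 3: A deterministic bound.} For $v\ge v_1$, put
\[
w=\frac{v^2}{4},\qquad w'=\frac{(v+t)^2}{4},\qquad \theta_i=2\sqrt{\nu_i}-v,\qquad \xi_i=2\sqrt{X_i}-2\sqrt{\nu_i}.
\]
Note that $\xi_i$ does not depend on $v$. Let
\[
L(\theta,\xi)=\ell(a(\theta+\xi),\theta),\qquad L_i(v)=L(\theta_i,\xi_i),\qquad \Psi(\nu,w)=\max_{z\ge0}[\nu F(z)-wz].
\]
The optimal value of $\sum_i\nu_iF(z_i)$ is at most $\kappa w'+\sum_i\Psi(\nu_i,w')$. Hence, if $\sum_iz_i(v)=\kappa$,
\begin{equation}\label{eq:decomp}
D\le\kappa\big(t\sqrt w+t^2/4\big)+\sum_i(\ell_i-\psi_i),
\end{equation}
where
\[
\ell_i\triangleq\Psi(\nu_i,w)-[\nu_iF(z_i(v))-wz_i(v)],\qquad \psi_i\triangleq\Psi(\nu_i,w)-\Psi(\nu_i,w').
\]

To bound $\ell_i$, write $a_i=a(\theta_i+\xi_i)$. For $x>w$, the function $x\mapsto\nu_iF(\zeta(x/w))-w\zeta(x/w)$ has derivative $(\nu_i-x)\zeta'(x/w)/x$. The quantity $\ell_i$ is its increment from $x=(v+a_i)^2/4$ to $x=\max\{\nu_i,w\}$, and it increases along this path. Using $\zeta'\le1$ and substituting $x=(v+y)^2/4$, we get
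\begin{equation}\label{eq:li}
\ell_i\le\int_{a_i}^{(\theta_i)_+}(\theta_i-y)\Big(1+\frac{\theta_i-y}{2(v+y)}\Big)dy\le\Big(1+\frac{A+|\xi_i|}{2v}\Big)L_i(v).
\end{equation}
The last step uses $|a_i-(\theta_i)_+|\le A+|\xi_i|$, which follows from \eqref{eq:sandwich}.

Next, $\psi_i=\int_w^{w'}\zeta(\nu_i/x)\,dx$ is nonnegative and nondecreasing in $\nu_i$. The bound $\zeta(\nu_i/x)\ge(1-x/\nu_i)_+$, the same substitution, and the identity $H_t(\theta)=\int_0^t(\theta-y)_+\,dy$ give, for every $T>0$,
\begin{equation}\label{eq:psi}
\psi_i\ge\Big(\frac{v}{v+T}\Big)^2H_t(\min\{\theta_i,T\}).
\end{equation}

\emph{Step 4: Moment bounds.} By \eqref{eq:sandwich}, $L(\theta,\xi)=0$ for $\theta<-A-|\xi|$. Also $L(\theta,\xi)=\xi^2/2$ for $\theta>A+|\xi|$. Almost everywhere,
\begin{equation}\label{eq:L}
L\le C(1+|\xi|)^2,\qquad|\partial_\xi L|\le C(1+|\xi|),\qquad|\partial_\theta L|\le C(1+|\xi|)\mathbf 1\{|\xi|\ge|\theta|-A\}.
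\end{equation}
The Poisson Chernoff bound is $\exp\{-(x\log(x/\nu)-x+\nu)\}$ for either tail beyond $x$. Since $x\log(x/\nu)-x+\nu\ge(\sqrt x-\sqrt\nu)^2$, it gives
\begin{equation}\label{eq:subg}
\Pr\{|\xi_i|\ge y\}\le2e^{-y^2/4}.
\end{equation}

Let $\omega_i(v)=\min\{1,\nu_i/w\}$. Then $\sum_i\omega_i(v)\le K(w)\le Cd$ by \eqref{eq:K}. Both $L_i(v)$ and $L_i'(v)$ vanish outside the event
\[
\mathcal E_i(v)=\big\{2\sqrt{\max\{\nu_i,X_i\}}\ge v-A\big\}.
\]
For large $v$, we have $\Pr\{\mathcal E_i(v)\}\le C\omega_i(v)^8$. This is trivial if $\nu_i\ge w/16$. Otherwise the event implies $X_i\ge w/2$, which has probability at most $(2e\nu_i/w)^{w/2}\le(2e\nu_i/w)^8$.

By \eqref{eq:subg}, $\Pr\{|\xi_i|\ge|\theta_i|-A\}\le Ce^{-\theta_i^2/8}$. The intersection of this event with $\mathcal E_i(v)$ therefore has probability at most $C\omega_i(v)^4e^{-\theta_i^2/16}$. The Cauchy--Schwarz inequality and \eqref{eq:L} now give, with $\|\cdot\|_2$ the $L^2$ norm,
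\begin{equation}\label{eq:mom}
\|L_i(v)\|_2\le C\omega_i(v)e^{-(\theta_i)_-^2/64},\qquad\|L_i'(v)\|_2\le C\omega_i(v)e^{-\theta_i^2/64}.
\end{equation}

The events $\mathcal E_i(v)$ decrease in $v$. So the correction terms in \eqref{eq:li} satisfy
\begin{equation}\label{eq:corr}
\E\sup_{v\ge v_1}\sum_i\frac{A+|\xi_i|}{2v}L_i(v)\le\frac{C}{v_1}\sum_i\E\big[(1+|\xi_i|)^3\mathbf 1_{\mathcal E_i(v_1)}\big]\le\frac{Cd}{v_1}=o(d).
\end{equation}

\emph{Step 5: The mean.} We claim that, uniformly in $\nu_i\ge0$ and $v\ge v_1$,
\begin{equation}\label{eq:mean}
\E L_i(v)-\psi_i\le(\Gamma(a,t)+o(1))\,\omega_i(v).
\end{equation}
Note that $\Gamma(a,t)\ge0$, because $\cL_a\ge0$ and $H_t(0)=0$. If $\theta_i<-\sqrt v$, the claim follows from \eqref{eq:mom}.

If $\theta_i\ge-\sqrt v$, then $\nu_i\to\infty$ and $\omega_i(v)\to1$ uniformly. As $\nu_i\to\infty$, $\xi_i$ converges in law to $Z$. By \eqref{eq:subg}, the two can be coupled to converge in $L^2$. The bound on $\partial_\xi L$ then gives $\E L_i(v)=\cL_a(\theta_i)+o(1)$, uniformly in $\theta_i$. If $t>0$, choose $T$ with $H_t(T)\ge\sup\cL_a$; if $t=0$, take any $T$. In both cases, $\cL_a(\theta)-H_t(\min\{\theta,T\})\le\Gamma(a,t)$ for all $\theta$. Together with \eqref{eq:psi}, this proves \eqref{eq:mean}.

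\emph{Step 6: Uniform concentration.} Let $S(v)=\sum_i(L_i(v)-\E L_i(v))$. This function is locally absolutely continuous and tends to zero as $v\to\infty$. By independence and \eqref{eq:mom},
\[
\|S(v)\|_2\le C\sqrt d,\qquad \|S'(v)\|_2\le C\sum_i\omega_i(v_1)e^{-(2\sqrt{\nu_i}-v)^2/64}.
\]
Hence
\begin{equation}\label{eq:conc}
\E\sup_{v\ge v_1}S(v)^2\le2\int_{v_1}^\infty\|S(v)\|_2\,\|S'(v)\|_2\,dv\le Cd^{3/2}=o(d^2).
\end{equation}

\emph{Step 7: Conclusion.} Combine \eqref{eq:decomp}, \eqref{eq:li} and \eqref{eq:corr}--\eqref{eq:conc}, and recall that $\kappa=o(d)$. At the value of $v$ used by the policy,
\[
D\le t\kappa\sqrt w+\Gamma(a,t)K(w)+o_P(d).
\]
Since $|\sqrt w-\sqrt{\hat w}|\le A/2$, replacing $w$ by $\hat w$ changes the right side by $o(d)$. By \eqref{eq:list},
\[
D\le K(\hat w)\big(r(\hat s)+\eta^7\big)+o_P(d)\le K(\hat w)\,r(\hat s)+4\eta d+o_P(d).
\]
Finally, $\hat w\le n/K(\hat w)$ implies $\hat s\le\kappa\sqrt n\,K(\hat w)^{-3/2}$. Thus $K(\hat w)\le\min\{N,k_n\hat s^{-2/3}\}$, and so $K(\hat w)r(\hat s)\le\rho(n)$. Together with Step 2, this proves the proposition. $\blacksquare$

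\section{Proof of Proposition~\ref{pr:conv}}\label{app:conv}
By the definition of $r$,
\[
\rho(n)=\sup_{G,t}J(G,t)\min\{N,k_n\sigma(G,t)^{-2/3}\},
\]
where $G$ is compactly supported and $J(G,t)>0$, which forces $\sigma(G,t)>0$. It suffices to argue along subsequences on which $N/k_n$ converges in $[0,\infty]$. Along such a subsequence, a single pair $(G,t)$ eventually attains the supremum to within $\eta d/2$. For a finite positive limit this is clear. For the limits $0$ and $\infty$, choose a pair that nearly maximizes $J$ and $J\sigma^{-2/3}$, respectively. Fix such a pair, let $G$ be supported in $[-T,T]$, and abbreviate $J=J(G,t)$ and $\sigma=\sigma(G,t)$.

\emph{Step 1: The prior.} For a small fixed $\alpha>0$, put
\[
k=\big\lfloor(1-\alpha)\min\{N,k_n\sigma^{-2/3}\}\big\rfloor,\qquad w=(1+\alpha)n/k,\qquad k'=\lceil\sqrt{k\kappa}\,\rceil .
\]
Then $k$ is of order $d$, $w\to\infty$, $k'=o(k)$ and $\kappa\ge k\sigma/\sqrt w$. Also $k+k'\le N$ eventually. Let
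\[
z_0=\frac{\kappa-k\sigma/\sqrt w}{k'},
\]
which is nonnegative and tends to zero.

Draw $\theta_1,\dots,\theta_k$ independently from $G$, and set $\nu_i'=w+\theta_i\sqrt w$ for $i\le k$. The next $k'$ files serve to absorb surplus storage; for them, set $\nu_i'=w/F'(z_0)=(1+o(1))w$. Set $\nu_i'=0$ for all other files. The total is $n'=\sum_i\nu_i'=(1+\alpha+o(1))n$, and the profile is $\cP=\nu'/n'$.

Give the learner independent Poisson counts $X_i$ with means $\nu_i'$. It can order these requests at random and run the given policy on an initial segment whose length is Poisson with mean $n$. Since $n\to\infty$, enough requests are available with probability $1-o(1)$. It therefore suffices to bound the regret of an arbitrary randomized function $z$ of these counts. Let $D'$ be the regret computed with the means $\nu'$, so that $D=(n/n')D'$.

\emph{Step 2: Comparison with a good allocation.} All allocations have the same sum, so we may compare their values of $\sum_i[\nu_i'F(z_i)-wz_i]$. Consider the allocation that gives $z_0$ to each of the $k'$ extra files and $x_i/\sqrt w$ to file $i\le k$. Here $x_i=c'(\theta_i-t)_+$, and $c'$ is fixed by the budget. The law of large numbers gives $c'\to1$ in probability.

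On the files $i>k$, this allocation maximizes every term. On the first $k$ files, \eqref{eq:Fbounds} shows that its value is at least
\[
\sum_{i\le k}\Big[\theta_ix_i-\frac{\nu_i'}{2w}x_i^2\Big]
=k\Big[\E\,\Theta(\Theta-t)_+-\tfrac12\E(\Theta-t)_+^2+o_P(1)\Big]
=k\Big[J+\tfrac12\E\,m_G(Y)_+^2+o_P(1)\Big].
\]
For the learner's allocation, put $y_i=\sqrt w\,F(z_i)$. By \eqref{eq:Fbounds}, $z\ge F(z)+F(z)^2/2$. Hence $\nu_i'F(z_i)-wz_i\le\theta_iy_i-y_i^2/2$, and
\begin{equation}\label{eq:lb}
D'\ge k\Big[J+\tfrac12\E\,m_G(Y)_+^2+o_P(1)\Big]-\sum_{i\le k}\big(\theta_iy_i-\tfrac12y_i^2\big).
\end{equation}

\emph{Step 3: What the learner can achieve.} Let $\bar\theta_i=\E[\theta_i\mid X_i]$, and let $\|\cdot\|$ be the Euclidean norm on $\mathbb R^k$. Given the counts and the learner's randomness, the $\theta_i$ are independent with means $\bar\theta_i$. By Chebyshev's inequality, $\sum_i(\theta_i-\bar\theta_i)y_i\le k^{1/4}\|y\|$ with probability at least $1-T^2/\sqrt k$. On this event, since $y\ge0$,
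\[
\sum_{i\le k}\big(\theta_iy_i-\tfrac12y_i^2\big)\le\big(\|\bar\theta_+\|+k^{1/4}\big)\|y\|-\tfrac12\|y\|^2\le\tfrac12\big(\|\bar\theta_+\|+k^{1/4}\big)^2 .
\]

At the count $w+x\sqrt w$, the likelihood ratio of $\theta$ to $0$ is $(1+\theta/\sqrt w)^{w+x\sqrt w}e^{-\theta\sqrt w}$. It converges to $e^{\theta x-\theta^2/2}$, uniformly for bounded $\theta$ and $x$. Also $(X_i-w)/\sqrt w$ converges in law to $Y$. Hence $\bar\theta_i$ converges in law to $m_G(Y)$. The $\bar\theta_i$ are bounded and i.i.d., so $\|\bar\theta_+\|^2/k\to\E\,m_G(Y)_+^2$ in probability.

Now \eqref{eq:lb} gives $D'\ge k(J-o_P(1))$. For small $\alpha$, it follows that $D>\rho(n)-\eta d$ with probability tending to one under the prior. Some fixed profile has at least the same conditional probability. $\blacksquare$

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
Comparing \eqref{eq:main} and \eqref{eq:rho} for each $s$ shows that $\rho(n)\le n\be$ if and only if $n\ge n^*$. The function $\rho$ is nondecreasing, and $\rho(n)/n^{1/3}$ is nonincreasing. So $\rho$ is continuous and $\rho(n^*)=n^*\be$. For $n=cn^*$, it follows that
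\begin{equation}\label{eq:scale}
\frac{\rho(n)}{n\be}\le c^{-2/3}\quad\text{if }c>1,\qquad\frac{\rho(n)}{n\be}\ge c^{-2/3}\quad\text{if }c<1.
\end{equation}
Put $d_0=\min\{N,\kappa/\sqrt{\be}\}$. Taking $s=1$ gives $n^*\ge r(1)^{3/2}d_0/\be$, and so $\kappa^2n^*\ge r(1)^{3/2}d_0^3$. For fixed $c$, Assumption~\ref{as:1} therefore implies $d/(1+\kappa)\to\infty$ at $n=cn^*$. Both propositions apply. Recall also that $d\le\rho(n)/r(1)$.

Suppose $\Lambda>\log(1/\delta)$. Then $\Pr\{U=0\}<\delta$, so $u_\delta\ge1$, and $\Pr\{U<u_\delta\}<\delta<\Pr\{U\le u_\delta\}$.

Let $\tau=cn^*/(\lambda_ru_\delta)$ with $c>1$. When $U\ge u_\delta$, run shaped water-filling on the requests of $u_\delta$ of the users. For small $\eta$, \eqref{eq:scale} gives $\rho(n)+8\eta d\le n\be$. By Proposition~\ref{pr:ach}, the failure probability is at most $\Pr\{U<u_\delta\}+41\eta+o(1)$. For small $\eta$, this is eventually below $\delta$.

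Let $\tau\le cn^*/(\lambda_ru_\delta)$ with $c<1$. Conditionally on $U\le u_\delta$, the observations of the BS can be simulated, without knowing $\cP$, by thinning Poisson counts of total mean $cn^*$. By Proposition~\ref{pr:conv} and \eqref{eq:scale}, every policy has a profile on which its conditional failure probability tends to one. Its failure probability is then at least $(1-o(1))\Pr\{U\le u_\delta\}$, which eventually exceeds $\delta$. This proves \eqref{eq:main}.

Finally, suppose $\Lambda<\log(1/\delta)$. With probability $e^{-\Lambda}>\delta$, the BS sees no requests, whatever $\tau$ is. A policy that uses no data is in particular a policy for $n=n^*/2$. So it fails on some profile with probability tending to one, and $\tau^*=\infty$ eventually. $\blacksquare$

\section{Proof of Theorem~\ref{th:gap}}\label{app:gap}
Here $n^*=c_*\kappa\be^{-3/2}$ eventually. The statement on shaped water-filling thus follows from Proposition~\ref{pr:ach} and \eqref{eq:scale}. For the plug-in policy, define
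\[
\Upsilon(G)\triangleq\tfrac12\inf_{u\in\mathbb R}\E\big[(Y-u)_+-m_G(Y)_+\big]^2 .
\]

\emph{Step 1: Some pair satisfies $(J+\Upsilon)^{3/2}/\sigma>c_*$.} Take compactly supported pairs $(G_j,t_j)$ with $J_j^{3/2}/\sigma_j\to c_*$. We have $J_j\le r(\sigma_j)$. By Lemma~\ref{lem:r}, $\sigma_j$ is therefore bounded, and $\sigma_j$ and $J_j$ are bounded away from zero. It suffices to show that $\Upsilon(G_j)$ stays away from zero along a subsequence.

Since $J_j\ge0$ and $\beta(G_j)\le1/2$, \eqref{eq:J} gives $\E\min\{\Theta_+,t_j\}^2\le1$ under $G_j$. So $\E\Theta_+\le1+\sigma_j$. Pass to a subsequence that converges weakly on $[-\infty,\infty]$. The limit has no mass at $+\infty$; let $G$ be its restriction to $\mathbb R$. For each $a\in\cA$,
\[
J_j\le\beta(G_j)\le\int\cL_a\,dG_j\to\int\cL_a\,dG .
\]
By \eqref{eq:bayes}, $\beta(G)>0$. Hence $G$ charges $(0,\infty)$, and $m_G(y)>0$ for all large $y$. Fix a compact interval $I$ of positive length on which $m_G>0$.

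Let $f$ and $f_j$ be the convolutions of $\phi$ with $G$ and $G_j$. Then $m_G(y)=y+f'(y)/f(y)$. Suppose $m_G(y)=(y-u)_+$ on $I$ for some $u$. Then $f'=-uf$ on $I$, and so on all of $\mathbb R$ by analyticity. This contradicts $0<\int f<\infty$.

The functions $(y-u)_+$, $u\in\mathbb R$, form a closed subset of $L^2(I)$. So $m_G$ is at a positive distance from this set. Finally, $f_j\to f>0$ and $f_j'\to f'$ uniformly on $I$, and hence $m_{G_j}\to m_G$ uniformly on $I$. It follows that $\liminf_j\Upsilon(G_j)>0$.

Fix one compactly supported pair $(G,t)$ with $c_1\triangleq(J+\Upsilon)^{3/2}/\sigma>c_*$.

\emph{Step 2: A hard profile.} Let $k=\lfloor k_n\sigma^{-2/3}\rfloor$, so that $k\to\infty$ and $k\le N$ eventually. Choose deterministic points $\theta_1,\dots,\theta_k$ in the support of $G$ whose empirical law converges to $G$. Set $\nu_i=w+\theta_i\sqrt w$ for $i\le k$, and $\nu_i=0$ otherwise, with $w$ chosen so that $\sum_i\nu_i=n$. Then $w=(1+o(1))n/k\to\infty$ and $\kappa\sqrt w/k\to\sigma$. Step 2 of Appendix~\ref{app:conv} applies with no extra files. It gives \eqref{eq:lb} with $D'=D$ and $y_i=\sqrt w\,F(\hat z_i)$.

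Put $Y_i=(X_i-w)/\sqrt w$ and $\hat u=(\hat w-w)/\sqrt w$. The $Y_i$ are independent with uniformly bounded moments of each order. The empirical law of the pairs $(\theta_i,Y_i)$ converges in probability to the law of $(\Theta,Y)$.

Let $u_0>0$ be a constant. If $\hat u\le-u_0$, then every file with $Y_i\in[0,1]$ has $\hat z_i\ge1-\hat w/X_i\ge u_0/(2\sqrt w)$. Such files make up a fraction of the $k$ files that converges to a positive constant, while $\sum_i\hat z_i=(1+o(1))k\sigma/\sqrt w$. For a large enough $u_0$, we therefore have $\hat u>-u_0$ with probability tending to one.

By Lemma~\ref{lem:F}, $|F(\zeta(x))-(x-1)_+|\le\frac32(x-1)_+^2$. On the event $\hat u>-u_0$, it follows that
\[
|y_i-(Y_i-\hat u)_+|\le C(u_0+|Y_i|)^2/\sqrt w
\]
for a constant $C$. The functions $\theta(y-u)_+-\frac12(y-u)_+^2$, for $u\ge-u_0$ and $\theta$ in the support of $G$, are uniformly locally Lipschitz in $(\theta,y)$ and are dominated by a quadratic in $y$. Their empirical means thus converge uniformly in $u$, and
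\[
\frac1k\sum_{i\le k}\big(\theta_iy_i-\tfrac12y_i^2\big)\le\sup_u\E\big[\Theta(Y-u)_+-\tfrac12(Y-u)_+^2\big]+o_P(1)\le\tfrac12\E\,m_G(Y)_+^2-\Upsilon+o_P(1).
\]
The last step conditions on $Y$ and uses $ma-\frac12a^2\le\frac12m_+^2-\frac12(a-m_+)^2$ for $a\ge0$.

By \eqref{eq:lb}, $D\ge k(J+\Upsilon-o_P(1))=(c_1^{2/3}-o_P(1))k_n$. On the other hand, $n\be=c^{2/3}k_n$ and $c<c_1$. Hence $D>n\be$ with probability tending to one. $\blacksquare$

\end{document}
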